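# Stepsize bounds of sharp order for TVD Runge-Kutta methods on upwind problems with a given spread of wave speeds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Runge-Kutta methods for semi-discrete convection problems $U_j'=q_j(t,U)(U_{j-1}-U_j)$ with $\alpha/\tau_0\le q_j\le 1/\tau_0$, where $0\le\alpha<1$. The theory of strong-stability-preserving (SSP) methods guarantees the total-variation-diminishing (TVD) property for $\Delta t\le R\,\tau_0$, where $R$ is Kraaijevanger's coefficient. It is known that $R=0$ beyond order six, and it was proved in 2026 that $R\le 2s$ for $s$-stage methods of order at least two.

We determine, up to a constant factor, the largest stepsize at which the TVD property can actually hold on this class. For every fixed order $p\ge2$, for $\alpha$ close enough to $1$ and for $s\ge C_p/(1-\alpha)$, it lies between $c_p\,s\tau_0/(1-\alpha)$ and $4s\tau_0/(1-\alpha)$. So, as the spread of the speeds shrinks, implicit methods of any order gain an unbounded factor per stage over explicit ones, without downwinding. The same bounds hold for $\ell^1$-contractivity of first-order upwind discretizations of nonlinear conservation laws with $\alpha\le\Phi'\le1$. The upper bound holds for all $s$ and $\alpha$. For $\alpha=0$ it improves to $2s\tau_0$, which is attained at order two. The lower bound is an existence result, with fully implicit methods and unoptimized constants.

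**Key words:** conservation law, implicit Runge-Kutta method, total-variation-diminishing (TVD), strong-stability-preserving (SSP), contractivity, stepsize barrier.

## 1 Introduction.

### 1.1 TVD Runge-Kutta processes for convection problems.

An $s$-stage Runge-Kutta method $K=(A,b)$, applied to $U'=F(t,U)$, relates successive approximations $u_{n-1}$ and $u_n$ by

$$y_i=u_{n-1}+\Delta t\sum_{k=1}^s a_{ik}F_k\quad(1\le i\le s),\qquad u_n=u_{n-1}+\Delta t\sum_{k=1}^s b_kF_k. \tag{1.1}$$

Here $F_k=F((n-1+c_k)\Delta t,y_k)$ and $c=Ae$, where $e$ is the vector of ones.

Upwind and flux-limited discretizations of a conservation law $u_t+\Phi(u)_x=0$, with $\Phi'\ge0$, can be written in the incremental form of Harten (1983). With a constant inflow value, this form reads

$$U_0'=0,\qquad U_j'=q_j(t,U)\,(U_{j-1}-U_j)\quad(j\ge1). \tag{1.2}$$

We assume that, for given $\tau_0>0$ and $0\le\alpha<1$,

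$$\alpha/\tau_0\le q_j(t,U)\le 1/\tau_0\quad\text{for all }j,\ t,\ U. \tag{1.3}$$

No smoothness of $q_j$ is required. For the first-order upwind scheme, $\alpha$ is the ratio of the smallest to the largest wave speed. Process (1.1) is *TVD* if

$$\|u_n\|_{TV}\le\|u_{n-1}\|_{TV},\qquad\text{where }\ \|U\|_{TV}=\sum_{j\ge1}|U_j-U_{j-1}|. \tag{1.4}$$

The forward Euler method has this property for $\Delta t\le\tau_0$.

**Definition 1.1.** *$T_\alpha(K)$ is the supremum of all $\nu\ge0$ such that (1.1) implies (1.4), for all problems (1.2), (1.3) and all $0<\Delta t\le\nu\tau_0$. By $T_\alpha(s,p)$ we denote the supremum of $T_\alpha(K)$ over all $s$-stage methods of order at least $p$.*

We also consider the finite nonlinear systems

$$U_j'=\frac1{\tau_0}\Big(\sum_{k=1}^N S_{jk}\Phi_k(U_k)-\Phi_j(U_j)\Big)\quad(1\le j\le N). \tag{1.5}$$

Here $S$ is a nonnegative matrix with column sums at most $1$, and all difference quotients of the functions $\Phi_j:\mathbb R\to\mathbb R$ lie in $[\alpha,1]$. The first-order upwind scheme is the case where $S$ is a shift.

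### 1.2 Stepsize bounds known from the literature.

The convexity argument of Shu & Osher (1988), in its general form, gives

$$T_\alpha(K)\ge R(K), \tag{1.6}$$

where $R(K)$ is the coefficient of Kraaijevanger (1991); see Ferracina & Spijker (2005, Corollary 2.2 and Theorem 2.6). Kraaijevanger proved that $R(K)=0$ for methods of order greater than six. For explicit consistent methods, the domain of dependence gives $T_\alpha(K)\le s$.

Ferracina & Spijker (2005) maximized $R(K)$ numerically over singly-diagonally-implicit methods. At order two they found the value $2s$, attained by $s$ substeps of the implicit midpoint rule, and they conjectured it to be optimal. Ketcheson, Macdonald & Gottlieb (2009) extended the conjecture to all Runge-Kutta methods. Kocsis & Németh (2014) proved it in the diagonally implicit case. Weng, Yu & Zhu (2026) and Gottlieb et al. (2026) proved it in general, together with its third-order analogue, by linking it to a theorem of Aldous & Shepp (1987) on Markov chains. In terms of $R(K)$, implicitness thus offers at most twice the stepsize per stage of the forward Euler method.

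These results bound a sufficient condition. That condition is necessary, for irreducible methods, when arbitrary $F$ are admitted; cf. Ferracina & Spijker (2004). On convection problems it need not be:

- In their Buckley-Leverett experiment, Ferracina & Spijker (2005) observed TVD thresholds above $R(K)\tau_0$. They left open when, and by how much, implicit methods are more efficient than explicit ones.
- Fekete, Ketcheson & Lóczi (2018) proved, for problems in incremental form, that positivity thresholds of explicit methods can exceed $R(K)$.
- For linear problems with constant coefficients the bound $2s$ is false; see Lóczi & Ketcheson (2014), Ait-Haddou (2026).

Arbitrarily large stepsizes are possible if a second, downwind, discretization is available; see Ketcheson (2011). In this paper only $F$ itself is used.

### 1.3 The main results.

Our first theorem shows that neither the bound $2s$ nor the order barrier six applies when the spread of the speeds is small.

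**Theorem 1.2.** *For each $p\ge2$ there are constants $\alpha_p<1$ and $c_p,C_p>0$ with the following property. Let $\alpha_p\le\alpha<1$ and $s\ge C_p/(1-\alpha)$. Then an $s$-stage Runge-Kutta method of order at least $p$ exists such that, whenever*

$$0<\Delta t\le \frac{c_p\,s}{1-\alpha}\,\tau_0,$$

*the following statements are valid.*

(i) *The method is TVD for all problems (1.2), (1.3), and for their periodic counterparts.*

(ii) *For all problems (1.5), the relations (1.1) have a unique solution. The map $u_{n-1}\mapsto u_n$ preserves the componentwise order and does not increase $\ell^1$-distances.*

Our second theorem shows that the dependence on $s$ and $\alpha$ cannot be improved.

**Theorem 1.3.** *Consider any $s$-stage Runge-Kutta method of order at least two. Suppose that $0<\alpha<1$ and $\Delta t>4s\tau_0/(1-\alpha)$, or that $\alpha=0$ and $\Delta t>2s\tau_0$.*

(i) *There is a linear problem (1.2), (1.3), with $q_j=q_j(t)$ and initial vector $(0,1,1,\dots)$, for which (1.4) fails at some step.*

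(ii) *There is a smooth flux $\Phi$, with $\alpha\le\Phi'\le1$, such that the method applied to the upwind scheme $U_j'=(\Phi(U_{j-1})-\Phi(U_j))/\tau_0$, on a finite grid with $U_0=0$, has two solutions whose $\ell^1$-distance increases.*

Combining the theorems with (1.6) for the repeated midpoint rule, we obtain the following.

**Corollary 1.4.** *For $p\ge2$, $\alpha_p\le\alpha<1$ and $s\ge C_p/(1-\alpha)$,*

$$\frac{c_p\,s}{1-\alpha}\le T_\alpha(s,p)\le\frac{4s}{1-\alpha}.$$

*Moreover, $T_0(s,2)=2s$ for all $s\ge1$.*

The quantity $(1-\alpha)\Delta t/\tau_0$ is the number of cells by which the fastest wave outruns the slowest in one step. By the corollary, it is this number that has to be paid for in stages. For explicit methods it is the full Courant number $\Delta t/\tau_0$.

In view of (1.6), the equality $T_0(s,2)=2s$ contains the recent theorem $R(K)\le 2s$. Our proof uses no sign condition on the coefficients and no monotonicity of the internal stages.

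### 1.4 Outline of the rest of the paper.

Section 2 reduces the properties in Theorem 1.2 to the positivity of a linear recursion. Section 3 constructs the methods, and Section 4 proves Theorem 1.3. Section 5 applies the results to the Buckley-Leverett equation. Section 6 lists limitations and open questions.

## 2 A sufficient condition in terms of linear chains.

### 2.1 Chains and their responses.

Fix $\nu>0$, and let $\mathcal Q$ be the set of diagonal $s\times s$ matrices with diagonal entries in $[\alpha\nu,\nu]$. A *chain* is a sequence $Q_0,Q_1,\dots$ in $\mathcal Q$. With a chain we associate the relations

$$w_j=\delta_je+A(Q_{j-1}w_{j-1}-Q_jw_j),\qquad \delta_j^+=\delta_j+b^T(Q_{j-1}w_{j-1}-Q_jw_j) \tag{2.1}$$

for $j\ge0$, where $w_j\in\mathbb R^s$ and $Q_{-1}w_{-1}=0$. Up to the numbering of the cells, these relations are satisfied by the differences $U_j-U_{j-1}$ when (1.1) is applied to (1.2) with $\Delta t=\nu\tau_0$.

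If $I+AQ$ is invertible, we put

$$\xi(Q)=Q(I+AQ)^{-1}e,\qquad G(Q)=Q(I+AQ)^{-1}A.$$

The vectors $X_j=Q_jw_j$ then satisfy

$$X_j=\delta_j\,\xi(Q_j)+G(Q_j)X_{j-1}. \tag{2.2}$$

The output $\delta^+$ for the input $\delta=(1,0,0,\dots)$ is called the *response*. Its components are denoted by $\kappa_j(Q_0,\dots,Q_j)$. We shall use two conditions:

(2.3) $I+AQ$ is invertible for all $Q\in\mathcal Q$, and there are $C$ and $r>1$ such that $\|G(Q_j)\cdots G(Q_1)\|\le Cr^{-j}$ for all chains and all $j$.

(2.4) The response of every chain is nonnegative.

**Lemma 2.1.** *Assume (2.3), (2.4). Then Statements (i), (ii) of Theorem 1.2 hold for $0<\Delta t\le\nu\tau_0$.*

### 2.2 Proof of Lemma 2.1.

1\. Let $S$ be as in (1.5), and let $Q_1,\dots,Q_N\in\mathcal Q$. Consider (2.1) for $1\le j\le N$, with $Q_{j-1}w_{j-1}$ replaced by $\sum_kS_{jk}Q_kw_k$. Then

$$X_j=\delta_j\xi(Q_j)+G(Q_j)\sum_kS_{jk}X_k .$$

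By (2.3), the Neumann series of this system converges. Hence the equations for the $w_j$ have an invertible matrix, and

$$\delta_j^+=\sum_{m\ge0}\ \sum_{j_0,\dots,j_m:\ j_m=j}S_{j_mj_{m-1}}\cdots S_{j_1j_0}\ \kappa_m(Q_{j_0},\dots,Q_{j_m})\,\delta_{j_0}.$$

By (2.4), the matrix of $\delta\mapsto\delta^+$ is nonnegative.

If all column sums of $S$ equal $1$, then $\sum\delta_j^+=\sum\delta_j$. Otherwise we add an index $N+1$, with $S_{N+1,N+1}=1$, whose row makes up the column sums. This does not affect the first $N$ equations. In both cases the matrix of $\delta\mapsto\delta^+$ has column sums at most $1$.

2\. Let $\lambda=\Delta t/(\nu\tau_0)\in(0,1]$. The matrix $S_\lambda=(1-\lambda)I+\lambda S$ is of the same type as $S$, and $(\Delta t/\tau_0)(S-I)=\nu(S_\lambda-I)$.

To prove (i), apply Part 1 with $S_\lambda$ to the first $N$ differences $U_j-U_{j-1}$, where $S$ is the shift, and let $N\to\infty$. In the periodic case, $S$ is the cyclic shift.

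To prove (ii), apply Part 1 to the difference of two numerical solutions. The entries of $Q_j$ are now $\nu$ times difference quotients of $\Phi_j$. This gives order preservation and contractivity.

Finally, consider the continuous map $(y_i)\mapsto(y_i-\Delta t\sum_ka_{ik}F(y_k))$. Its increments are obtained from those of $(y_i)$ by matrices from a compact set of invertible matrices. So it is injective and has closed range. By invariance of domain it is onto. ■

## 3 A construction of methods with large stepsizes.

### 3.1 Definition of the methods.

**Theorem 3.1.** *For each $p\ge2$ there are $\eta_0,C,\sigma_0>0$ with the following property. For every integer $\sigma\ge\sigma_0$, some method of order at least $p$, with at most $C\sigma$ stages, satisfies (2.3), (2.4) for $\nu=\sigma^2$ and $\alpha=1-\eta_0/\sigma$.*

Theorem 1.2 follows from this theorem and Lemma 2.1. Given $\alpha$ close to $1$, take $\sigma=\lfloor\eta_0/(1-\alpha)\rfloor$. For $s\ge C\sigma$, use $\lfloor s/(C\sigma)\rfloor$ equal substeps of the method, and add unused explicit stages. The admissible stepsize is then at least $s\sigma\tau_0/(2C)$.

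The idea behind Theorem 3.1 is as follows. For constant $q$, the exact response is a Poisson distribution with mean $\nu$ and width $\sigma$. Its passage can be resolved by $O(\sigma)$ points in time. A relative change $\eta$ in the speeds moves it by $\eta\nu$ cells, which is small compared with its width when $\eta\sigma$ is small. The work lies in allowing arbitrary rough chains, and in keeping the far tails positive without losing the order.

Our main block of stages is built from damped trigonometric polynomials. Such functions were used by Horváth, Horváth & Telek (2020) to compute highly concentrated matrix-exponential distributions.

**Units and parameters.** We measure time in units $\tau=\Delta t/\nu$ and write $f=\tau F$. A step then has length $\nu=\sigma^2$, and chains have entries in $[1-\eta,1]$, where $\eta=1-\alpha\le\frac12$. We describe the method for autonomous $f$. We write $u=u_{n-1}$, and $U$ denotes the solution of $U'=f(U)$, $U(0)=u$. Put

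$$\Lambda=2p+4,\qquad\Gamma=2(p+\Lambda+6),\qquad d=\Lambda+2\Gamma,$$

$$h=\sigma/M,\qquad L=8\nu,\qquad\gamma=\Gamma(\log\sigma)/\nu,$$

where $M$ is a positive integer to be chosen later. The grid $\mathbb G=h\mathbb Z\cap[-L/2,L/2)$ has $8M\sigma$ points.

Throughout Section 3, $\sigma$ is sufficiently large, depending on $p$ and $M$. The constants in $\lesssim$ and $\gtrsim$, and those called $C$, depend only on $p$. Constants called $C_M$ may also depend on $M$.

**Three matrices.** Fix a Schwartz function $g_0\ge0$, with integral $1$, whose Fourier transform is supported in $[-\frac12,\frac12]$. Put

$$g(t)=h^{-1}g_0(t/h),\qquad \psi(t)=\int_{-\infty}^te^{-\gamma(t-y)}g(y)\,dy,\qquad\Psi=\operatorname{diag}(\psi(t))_{t\in\mathbb G}.$$

Then $\psi'+\gamma\psi=g$. So $\psi$ is a Schwartz function with spectrum in $|h\omega|\le\frac12$. It is positive, because $g$ is analytic and nonnegative.

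Fix smooth, even, $2\pi$-periodic functions $\vartheta,\vartheta_1$ with values in $[0,1]$, such that

- $\vartheta(y)=1$ for $|y|\le1$, and $\vartheta(y)=0$ for $2\le|y|\le\pi$;
- $\vartheta_1(y)=1$ for $|y|\le\frac12$, and $\vartheta_1(y)=0$ for $\frac34\le|y|\le\pi$.

Let $\Omega=(2\pi/L)\mathbb Z\cap[-\pi/h,\pi/h)$. We define real circulant matrices $\Pi$ and $B$ on $\mathbb G$ by their eigenvalues on $e^{i\omega t}$, $\omega\in\Omega$. For $\Pi$ the eigenvalue is $\vartheta_1(h\omega)$, and for $B$ it is

$$a(\omega)=\frac{\varphi}{\varphi\,(\gamma+i\omega)+(1-\varphi)/\nu},\qquad\text{where }\ \varphi=\vartheta(h\omega)^{2d}. \tag{3.1}$$

Note that $\operatorname{Re}a\ge0$ and $|a|\le1/\gamma\le\nu$.

The method consists of four parts.

**(I) A predictor.** For $0\le m\le p$ and $1\le l\le p+1$, let $u^{(m,l)}$ be the result of $m$ implicit Euler steps of size $l\sigma$, starting from $u$. Interpolate these values by a polynomial of degree at most $p$ in each of $m$ and $l$. For $1\le k\le p$, let $z_k$ be its coefficient of $m^kl^k$. Put

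$$z_0=u,\qquad\zeta_k(t)=(t/\sigma)^k,\qquad Z(t)=\sum_{k=0}^p\zeta_k(t)z_k .$$

**(II) The main stages.** Regarding $Z$ and $Z'$ as functions on $\mathbb G$, define stages $Y=(Y(t))_{t\in\mathbb G}$ and filtered values $V$ by

$$Y=Z+\Psi^{-1}B\Psi\,\big(f(Y)-Z'\big),\qquad V=Z+\Psi^{-1}\Pi\Psi\,(Y-Z). \tag{3.2}$$

**(III) An average.** For integers $|m|\le\sigma/2$, let $\lambda_m^+=(1+|m|)^{1-\Lambda}$. Define $\lambda_m^-$, vanishing unless $0\le m\le p$, by

$$\sum_m\lambda_m^-m^k=\sum_m\lambda_m^+m^k\quad(0\le k\le p).$$

The right-hand sides are bounded uniformly in $\sigma$, so $|\lambda_m^-|\lesssim1$. The points $t_m=\nu+m\sigma$ belong to $\mathbb G$. With a constant $\varepsilon_0\in(0,1]$ to be chosen later, put

$$\tilde u=V(\nu)+\varepsilon_0\sum_m(\lambda_m^+-\lambda_m^-)V(t_m),$$

$$y^*=u+4\nu f(y^*),\qquad \bar u=(1-\rho)\tilde u+\rho\,y^*,\qquad\rho=\sigma^{-2p-1}.$$

**(IV) A correction.** We obtain $u_n$ from $\bar u$ by one step, of size $1$, of a method $(A',b')$ given by the next lemma.

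Each stage is $u$ plus a linear combination of values of $f$, and so is $u_n$. We have thus defined a Runge-Kutta method with $8M\sigma+O(1)$ stages.

**Lemma 3.2.** *There is a matrix $A'$, depending only on $p$, with $\|A'\|_\infty\le\frac15$, and a vector $b'$ with $\|b'\|_1\lesssim1/\sigma$, such that the method (I)–(IV) has order at least $p$.*

*Proof.* 1. Consider $m$ implicit Euler steps of unit size. The elementary weight of a rooted tree is the sum, over $1\le m'\le m$, of the products of the weights of its subtrees after $m'$ steps. By induction, for a tree with $k$ vertices this is a polynomial in $m$ of degree $k$, whose leading coefficient is the weight of the exact flow. Hence, as $\tau\to0$,

$$z_k=\sigma^kU^{(k)}(0)/k!+O(\tau^{p+1}).$$

It follows that $Z=U+O(\tau^{p+1})$ and $Z'=f(Z)+O(\tau^{p+1})$. By (3.2), both $Y$ and $V$ equal $Z+O(\tau^{p+1})$. The formula for $\tilde u$ reproduces the value at $\nu$ of polynomials of degree $p$. Therefore $\tilde u=U(\nu)+O(\tau^{p+1})$.

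2\. We use two facts from Butcher (2008, Theorem 317A and Section 38). First, arbitrary values prescribed on finitely many trees are the elementary weights of some Runge-Kutta method. Second, elementary weights form a group under composition, with polynomial product and inverse.

Taking a direct sum of methods, we get from the first fact a matrix $A'$ for which the linear map from $b'$ to the weights of orders at most $p$ is onto. This remains true if $A'$ is multiplied by a small positive number. So we may assume $\|A'\|_\infty\le\frac15$.

Relative to the stepsize $\nu$, the weights of $u\mapsto\bar u$ of orders at most $p$ differ from the exact ones by $O(\rho)$. By the second fact, the weights needed in (IV) are $O(\rho)$ relative to the stepsize $\nu$. Relative to the stepsize $1$ they are $O(\rho\nu^p)=O(1/\sigma)$. The constants depend only on $p$. ■

### 3.2 The response of the main stages.

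We now apply the method to a chain, with $u=(1,0,0,\dots)$. A subscript $j\ge0$ indicates the component in cell $j$. Put

$$E_j(t)=\sigma^{-1}\big(1+|j-t|/\sigma\big)^{-\Lambda}e^{-j/\nu}.$$

**Lemma 3.3.** *Let $\eta\sigma$ be less than a suitable constant depending only on $p$. Then the block $\Psi^{-1}B\Psi$ satisfies (2.3). Moreover, for $t\in\mathbb G\cap[\nu/2,3\nu/2]$ and $j\ge0$, there are numbers $v_j(t)$ such that, for every chain,*

$$0\le v_j(t)\lesssim E_j(t),\qquad |V_j(t)-v_j(t)|\le\Big(\frac CM+C_M\,\eta\sigma+\frac C\sigma\Big)E_j(t). \tag{3.3}$$

*For each fixed $x_0$ and large $\sigma$, we have $v_j(t)\ge c(x_0)/\sigma$ when $|j-t|\le x_0\sigma$. Here $c(x_0)>0$ does not depend on $M$ or $\sigma$.*

*Proof.* 1. *The sources.* Let $Q_j$ denote the part of the chain belonging to the main stages. It commutes with $\Psi$. So $W_j=\Psi Y_j$ satisfies

$$W_j=B(Q_{j-1}W_{j-1}-Q_jW_j)+\sum_{k=0}^p z_{k,j}R_k,\qquad R_k=\Psi\zeta_k-B\Psi\zeta_k',$$

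$$\Psi V_j=\Pi W_j+\sum_{k=0}^pz_{k,j}(I-\Pi)\Psi\zeta_k. \tag{3.4}$$

For a Schwartz function $x$ with spectrum in $|h\omega|\le\frac12$, write $[x](t)=\sum_mx(t+mL)$, $t\in\mathbb G$. Poisson's summation formula gives $\Pi[x]=[x]$ and $B[x'+\gamma x]=[x]$. For $x=\psi\zeta_k$ this yields

$$[\psi\zeta_k]-B[\psi\zeta_k']=B[g\zeta_k].$$

We have $\psi(t)\le e^{-\gamma|t|/2}+\int_{|y|\ge|t|/2}g(y)\,dy$. Hence the terms with $m\ne0$ contribute $\lesssim\sigma^{p-2\Gamma}$ to $[\psi\zeta_k]$ and to $[\psi\zeta_k']$. In the norm $|x|_h^2=h\sum_{t\in\mathbb G}|x(t)|^2$, we conclude that

$$R_k=B[g\zeta_k]+R_k',\qquad |R_k'|_h+|(I-\Pi)\Psi\zeta_k|_h\lesssim\sigma^{p+3-2\Gamma}. \tag{3.5}$$

2\. *A Fourier multiplier.* Put $r=1+\gamma-1/\nu>1$. For arrays $X=(X_j(t))$ that vanish for $j<0$, define

$$\|X\|^2=\sum_jr^{2j}|X_j|_h^2,\qquad \hat X(\omega,\theta)=h\sum_{j,t}r^je^{-ij\theta-i\omega t}X_j(t).$$

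With the measure $L^{-1}\sum_{\omega\in\Omega}(2\pi)^{-1}\int_{-\pi}^{\pi}d\theta$, we have $\|X\|=\|\hat X\|_{L^2}$ and $r^j|X_j(t)|\le\|\hat X\|_{L^1}$. Put

$$\mu=1-re^{-i\theta},\qquad N=\gamma+i\omega+\mu,\qquad D=\varphi N+\frac{1-\varphi}\nu,\qquad H=\frac{a\mu}{1+a\mu}=\frac{\varphi\mu}{D}.$$

We also write $H$ for the operator with this multiplier. With a source array $R$, the equation $W_j=B(Q_{j-1}W_{j-1}-Q_jW_j)+R_j$ becomes

$$W=(I-H)R+H(I-Q)W. \tag{3.6}$$

The inequality $\operatorname{Re}D\ge1/\nu$ holds even if $re^{-i\theta}$ is replaced by any number of modulus at most $r$. So $H$ is analytic in that disc, and it preserves vanishing for $j<0$.

Write $\langle\theta\rangle=\sigma^{-1}+|\theta|$ for $|\theta|\le\pi$. Since $N=\nu^{-1}+i\omega+r(1-e^{-i\theta})$, we have

$$\operatorname{Re}N\gtrsim\langle\theta\rangle^2,\qquad|D|\ge\max(\varphi|N|,\nu^{-1})\gtrsim\sqrt\varphi\,\langle\theta\rangle/\sigma .$$

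The function $H$ is smooth and $2\pi/h$-periodic in $\omega$, because $\varphi$ vanishes near $\pm\pi/h$. We differentiate it in the direction $\partial=\sigma^{-1}(\partial_\omega-\partial_\theta)$. The essential cancellation is

$$\partial N=i\mu/\sigma .$$

For $0\le k\le d$ we have $|\partial^k\mu|\lesssim\langle\theta\rangle$, and therefore $|\partial^kN|\lesssim|N|$. At points where $\vartheta=\vartheta(h\omega)>0$, we also have $|\partial^k\varphi|\lesssim\vartheta^{-k}\varphi$. Since $|N|\ge1/\nu$, it follows that $|\partial^kD|\lesssim\vartheta^{-k}|D|$. The quotient rule now gives

$$|\partial^kH|\lesssim\vartheta^{-k}\varphi\,\langle\theta\rangle/|D|\lesssim\sigma\,\vartheta^{d-k}\le\sigma\qquad(0\le k\le d). \tag{3.7}$$

At points where $\vartheta=0$, these derivatives vanish.

For $|h\omega|\le1$ we have $H=\mu/N$ and $\langle\theta\rangle\lesssim|N|+M/\sigma$. Moreover,

$$\frac1{2\pi}\int_{-\pi}^\pi\frac{d\theta}{|N|^2}=\frac1{|1+\gamma+i\omega|^2-r^2}\le\nu. \tag{3.8}$$

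Since $|\partial^k(\vartheta_1(h\omega)H)|\lesssim\langle\theta\rangle/|N|$, it follows that

$$\int_{-\pi}^\pi|\partial^k(\vartheta_1(h\omega)H)|^2\,d\theta\le C_M\qquad(0\le k\le d). \tag{3.9}$$

3\. *Weighted estimates.* Let $\chi=\sigma(1-e^{2\pi i(j-t)/L})$. Its modulus is comparable to $\operatorname{dist}(j-t,L\mathbb Z)/\sigma$. Define

$$\|X\|_*=\sum_{k=0}^d\|\chi^kX\|.$$

Multiplication by $\chi$ corresponds to the difference operator $\nabla=\sigma(I-\mathcal S)$, where $\mathcal S$ translates $(\omega,\theta)$ by $(2\pi/L,-2\pi/L)$. This operator satisfies

$$\nabla^k(H\hat X)=\sum_{l=0}^k\binom kl(\nabla^lH)(\mathcal S^l\nabla^{k-l}\hat X).$$

Applied to a smooth function, $\nabla^l$ gives $(-\pi/4)^l$ times an average of translates of its derivative $\partial^l$. So (3.7) yields

$$\|HX\|\lesssim\sigma\|X\|,\qquad\|HX\|_*\lesssim\sigma\|X\|_* . \tag{3.10}$$

Any translate of the frequency lattice has $\lesssim L/h$ points with $|h\omega|\le1$. Hence (3.9) gives $\|\nabla^l(\vartheta_1H)\|_{L^2}\le C_M\sigma^{-1/2}$. The product rule and the Cauchy-Schwarz inequality then give the pointwise bound

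$$|(\Pi HX)_j(t)|\le C_M\,\sigma^{-1/2}\,r^{-j}(1+|\chi|)^{-d}\,\|X\|_* . \tag{3.11}$$

Multiplication by $I-Q$ has norm at most $\eta$ for both $\|\cdot\|$ and $\|\cdot\|_*$. By (3.10), $H(I-Q)$ has norm at most $\frac12$ in both cases when $\eta\sigma$ is small. So (3.6) can be solved by a Neumann series.

This gives the only solution of the chain equations. Indeed, $I+BQ_j=(Q_j^{-1}+B)Q_j$ is invertible, since $\operatorname{Re}a\ge0$. For a source in cell $0$ we obtain

$$|W_j|_h\lesssim\sigma r^{-j}|R_0|_h. \tag{3.12}$$

This proves (2.3) for $B$, and hence for $\Psi^{-1}B\Psi$.

4\. *Elementary bounds.* From now on $\nu/2\le t\le3\nu/2$. By concavity of the logarithm,

$$e^{\gamma y}\le(1+y/\sigma)^{2\Gamma}\qquad(0\le y\le2\nu). \tag{3.13}$$

Since $g_0$ decays rapidly and $\gamma h\to0$, we have $e^{\gamma t}\psi(t)\to1$ as $\sigma\to\infty$, uniformly in $t$. In particular $1/\psi(t)\le2\sigma^{3\Gamma/2}$.

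For all $j\ge0$ we have $E_j(t)\gtrsim\sigma^{-\Lambda-1}e^{-2j/\nu}$. We call a quantity *negligible* if its modulus is $\lesssim\sigma^{-\Lambda-2}e^{-2j/\nu}$. Such a quantity is $\lesssim E_j(t)/\sigma$.

Let $\mathcal P_j(y)=e^{-y}y^j/j!$ for $y>0$, and $\mathcal P_j(y)=0$ otherwise. For $\nu/4\le y\le2\nu$,

$$\mathcal P_j(y)\lesssim\sigma^{-1}e^{-|j-y|/\sigma}\lesssim E_j(y). \tag{3.14}$$

This follows from the identity $\mathcal P_j(y)=e^{y(e^x-1)-xj}\mathcal P_j(ye^x)$, with $x=\pm1/\sigma$, and from $\max_j\mathcal P_j(y)\lesssim y^{-1/2}$. By Stirling's formula, $\sigma\mathcal P_j(y)$ is bounded away from zero when $|j-y|/\sigma$ is bounded and $\sigma$ is large.

5\. *A single source.* Fix $k$, and consider the contribution to $V_j(t)$, in (3.4), of a unit value of $z_{k,0}$. By (3.5) and (3.12), the terms $R_k'$ and $(I-\Pi)\Psi\zeta_k$ contribute $\lesssim\sigma^{p+4-\Gamma/2}r^{-j}$. By the choice of $\Gamma$, this is negligible.

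For the remaining source $B[g\zeta_k]$, equation (3.6) reads

$$W=W^0+H(I-Q)W,\qquad \hat W^0=\widehat{g\zeta_k}(\omega)/N .$$

The numerator is $M^{-k}$ times a fixed smooth function of $h\omega$, supported in $|h\omega|\le\frac12$. Hence $|\partial^l\hat W^0|\lesssim1/|N|$ for $l\le d$. By (3.8),

$$\|W\|_*\le2\|W^0\|_*\le C_M\sigma^{1/2}.$$

Using (3.11) and $\log r\ge\gamma-2/\nu$, we find

$$\frac{|(\Pi H(I-Q)W)_j(t)|}{\psi(t)}\le C_M\,\eta\,r^{t-j}(1+|\chi|)^{-d}\le C_M\,\eta\sigma\,E_j(t).$$

To see the last inequality, first let $j\le3\nu$. Then $|\chi|\gtrsim|j-t|/\sigma$, and we use (3.13) and $d=\Lambda+2\Gamma$. If $j>3\nu$, then $r^{t-j}\le r^{-j/2}\le\sigma^{-\Gamma}e^{-2j/\nu}$, which is negligible.

It remains to consider $\Pi W^0=W^0$. The Fourier transform of $e^{-\gamma y}\mathcal P_j(y)$ is $(1+\gamma+i\omega)^{-j-1}$. Therefore

$$W_j^0(t)=\sum_{m\in\mathbb Z}\int g(y)\zeta_k(y)\,e^{-\gamma(t+mL-y)}\mathcal P_j(t+mL-y)\,dy .$$

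For $x>0$ we have $e^{-\gamma x}\mathcal P_j(x)\le e^{-\gamma x/2}(1+\gamma/2)^{-j}$. So, even after division by $\psi(t)$, the region $|y|>\nu/4$ is negligible by the rapid decay of $g_0$. In the region $|y|\le\nu/4$, the terms with $m<0$ vanish. Those with $m>0$ sum to $\lesssim\sigma^{-4\Gamma}(1+\gamma/2)^{-j}$, and are negligible as well. What is left is

$$v_j^{(k)}(t)=\frac{e^{-\gamma t}}{\psi(t)}\int_{|y|\le\nu/4}g(y)\zeta_k(y)e^{\gamma y}\,\mathcal P_j(t-y)\,dy .$$

By (3.13) and (3.14),

$$|v_j^{(k)}(t)|\lesssim E_j(t)\int g(y)\,|y/\sigma|^k(1+|y|/\sigma)^d\,dy\lesssim M^{-k}E_j(t).$$

We set $v_j=v_j^{(0)}\ge0$. Its lower bound follows on restricting the integral to $|y|\le\sigma$.

6\. *Superposition.* The response of one implicit Euler step of size $T$, for a scalar chain $q_j\in[\frac12,1]$, is

$$w_j=\frac1{1+Tq_j}\prod_{l<j}\frac{Tq_l}{1+Tq_l},\qquad\text{so that}\quad\frac{e^{-2j/T}}{1+T}\le w_j\le\frac2T\,e^{-j/(T+1)}. \tag{3.15}$$

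Part (I) uses at most $p$ successive steps, with $\sigma\le T\le(p+1)\sigma$. Hence

$$\sum_{l\ge0}e^{l/(\Lambda\sigma)}|z_{k,l}|\lesssim1 .$$

A source in cell $l$ is handled by Part 5, applied to the shifted chain, with $j$ replaced by $j-l$. Moreover,

$$E_{j-l}(t)\le(1+l/\sigma)^\Lambda e^{l/\nu}E_j(t)\lesssim e^{l/(\Lambda\sigma)}E_j(t).$$

Since $z_0=(1,0,0,\dots)$, summation over $k$ and $l$ gives (3.3). ■

### 3.3 Proof of Theorem 3.1.

1\. The matrix of the whole method is block lower triangular, and so are the matrices $G(Q)$. Each diagonal block satisfies (2.3):

- for an implicit Euler stage, $0\le G\le T/(1+T)$;
- for the main block, we use Lemma 3.3;
- for $A'$, we have $\|G\|_\infty\le\frac14$.

The off-diagonal blocks are bounded on $\mathcal Q$. So they contribute only a factor polynomial in $j$ to a product of $j$ matrices. This proves (2.3).

2\. Put $x=(j-\nu)/\sigma$ and $\bar E_j=\sigma^{-1}(1+|x|)^{1-\Lambda}e^{-j/\nu}$. For all $j\ge0$,

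$$\sum_m\lambda_m^+E_j(t_m)\lesssim\bar E_j,\qquad E_j(\nu)+\sum_m|\lambda_m^-|E_j(t_m)\lesssim\frac{\bar E_j}{1+|x|}. \tag{3.16}$$

If $|x|\le\sigma/2$, there is an index $m$ with $|m-x|\le1$. That term alone gives $\sum_m\lambda_m^+v_j(t_m)\gtrsim\bar E_j$. By (3.16), there is thus an $x_0$, depending only on $p$, such that

$$\sum_m(\lambda_m^+-\lambda_m^-)v_j(t_m)\gtrsim\bar E_j\qquad(x_0\le|x|\le\sigma/2).$$

For $|x|\le x_0$, this sum has modulus $\lesssim1/\sigma$, whereas $v_j(\nu)\ge c(x_0)/\sigma$. We can therefore fix $\varepsilon_0$, depending only on $p$, such that

$$v_j(\nu)+\varepsilon_0\sum_m(\lambda_m^+-\lambda_m^-)v_j(t_m)\gtrsim\bar E_j\qquad(|x|\le\sigma/2).$$

Next we choose $M$ large, then $\eta_0=\eta\sigma$ small, and then $\sigma_0$ large. This makes the factor in (3.3) as small as we please. By (3.16) we obtain, for every chain,

$$|\tilde u_j|\lesssim\bar E_j\quad(j\ge0),\qquad\tilde u_j\gtrsim\bar E_j\quad(|x|\le\sigma/2).$$

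3\. By (3.15), $\rho y_j^*\gtrsim\sigma^{-2p-3}e^{-j/(2\nu)}$. For $|x|>\sigma/2$ we thus have

$$\bar E_j\lesssim\sigma^{-2p-4}e^{-j/\nu}\lesssim\rho y_j^*/\sigma .$$

Consequently, for all $j\ge0$, the number $\bar u_j$ lies between two positive constant multiples of $\bar E_j+\rho y_j^*$.

For large $\sigma$ we have $\bar E_{j-1}\le2\bar E_j$, and by (3.15) also $y_{j-1}^*\le2y_j^*$. Hence

$$0<\bar u_{j-l}\lesssim2^l\,\bar u_j\qquad(0\le l\le j).$$

4\. By (2.2) and Lemma 3.2, the response of (IV) differs from $(1,0,0,\dots)$ by $\lesssim\sigma^{-1}4^{-l}$ in cell $l$. The response of the whole method therefore satisfies

$$|\kappa_j-\bar u_j|\lesssim\sigma^{-1}\sum_{l=0}^j4^{-l}\bar u_{j-l}\lesssim\bar u_j/\sigma .$$

So $\kappa_j>0$ for large $\sigma$, which proves (2.4). ■

## 4 The stepsize barrier.

### 4.1 Parabolas that satisfy the equation at all stage times.

In this section the assumptions of Theorem 1.3 are in force. We scale time so that $\Delta t=1$, and we put $\nu=1/\tau_0$. The set of stage times,

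$$\mathcal T=\{n+c_i:\ n\in\mathbb Z,\ 1\le i\le s\},$$

has at most $s$ points per unit period.

The method sees the differential equation only on $\mathcal T$. We shall construct parabolas in $t$ that satisfy the equation on $\mathcal T$, but whose minimum values tend to $-\infty$ as $j$ grows. Sums of squared gaps play a similar role in the proof of Aldous & Shepp (1987).

**Lemma 4.1.** *There are numbers $x_j$, $m_j\ge0$ and $d>0$, and continuous functions $q_j:\mathbb R\to[\alpha\nu,\nu]$ $(j\in\mathbb Z)$, with the following properties, where $d_j=x_j-x_{j-1}$.*

(a) *$x_0\le0$ and $d_j\ge1/\nu$, and the $m_j$ are bounded. For $j\le0$ we have $d_j=d$, $m_j=0$ and $q_j\equiv1/d$.*

(b) *$q_j(t)\,\big(d_j(t-x_j)+m_j\big)=t-x_j$ for all $t\in\mathcal T$.*

(c) *$\sum_{j=1}^J(2m_j-d_j^2)\to\infty$ as $J\to\infty$.*

(d) *All matrices $I+A\operatorname{diag}(q_j(n+c_i))_i$, with $n\in\mathbb Z$, are invertible.*

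*Proof.* Put $a=1/\nu$. For $t\ne x_j$, condition (b) amounts to

$$1/q_j(t)=d_j+m_j/(t-x_j). \tag{4.1}$$

For $j\ge1$ we first find upper limits $\bar m_j$ for $m_j$, such that (c) holds with $\bar m_j$ in place of $m_j$.

1\. Let $\alpha=0$, so that $2as<1$. Choose $d\ge a$ with $I+A/d$ invertible, and choose $x_0\in\mathcal T$ with $x_0\le0$. For $j\ge1$, let $x_j$ be the first point of $\mathcal T$ strictly beyond $x_{j-1}+a$. Let $l_j$ be its distance to the preceding point of $\mathcal T$, and put $\bar m_j=l_j(d_j-a)>0$.

If $0<m_j\le\bar m_j$, the right-hand side of (4.1) is at least $a$ on $\mathcal T\setminus\{x_j\}$. At $t=x_j$ we take $q_j=0$.

Let $n_j$ be the number of points of $\mathcal T$ in $(x_{j-1},x_j]$. We claim that

$$2\bar m_j-d_j^2\ge2a(d_j-2an_j).$$

If $n_j=1$, then $l_j=d_j$, and the difference of the two sides is $(d_j-2a)^2$. If $n_j\ge2$, then $l_j\ge d_j-a$, and the difference is at least $(d_j-3a)^2+a^2$. Summation gives

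$$\sum_{j=1}^J(2\bar m_j-d_j^2)\ge2a\big[(1-2as)(x_J-x_0)-2as\big]\to\infty .$$

2\. Let $\alpha>0$, and put $a'=1/(\alpha\nu)$. For $a<d<a'$, let $\beta=(d-a)(a'-d)/(a'-a)$. When $1/d=(1+\alpha)\nu/2$, we have

$$\beta/d^2=(1-\alpha)\nu/4>s .$$

So we can fix an irrational $d\in(a,a')$ with $\beta>sd^2$ and $I+A/d$ invertible. Put $x_j=jd$.

Let $l(x)$ and $l'(x)$ be the distances from $x$ to the nearest points of $\mathcal T$ on the left and on the right; both are zero if $x\in\mathcal T$. Define

$$\bar m(x)=\min\{l(x)(d-a),\ l'(x)(a'-d)\},\qquad\bar m_j=\bar m(x_j).$$

If $0\le m_j\le\bar m_j$, the right-hand side of (4.1) lies in $[a,a']$ on $\mathcal T\setminus\{x_j\}$.

The integral of $2\bar m$ over a gap of $\mathcal T$ of length $g$ equals $\beta g^2$. Its integral over a period is therefore at least $\beta/s>d^2$. By Weyl's equidistribution theorem, (c) holds for $\bar m_j$.

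3\. If $\bar m_j=0$, we take $m_j=0$ and $q_j\equiv1/d$. Otherwise, each determinant in (d) is a rational function of $m_j$ which tends to $1$ as $m_j\to\infty$. Only countably many values of $m_j$ thus violate (d). We choose $m_j\in(0,\bar m_j]$ outside this set, with $m_j\ge\bar m_j-2^{-j}$. Finally, we extend $q_j$ from $\mathcal T$ by linear interpolation. ■

### 4.2 Proof of Theorem 1.3.

1\. *An exact numerical solution.* Define

$$P_j(t)=(t-x_j)^2-v_j,\qquad v_0=0,\quad v_j-v_{j-1}=2m_j-d_j^2 .$$

Then $P_{j-1}-P_j=2d_j(t-x_j)+2m_j$. By (b), we have $P_j'=q_j\,(P_{j-1}-P_j)$ on $\mathcal T$.

It follows that the Runge-Kutta relations for the step from $P(n)$ are solved by the stage values

$$P_j(n+c_i)+2(Ac)_i-c_i^2 .$$

Indeed, the last two terms do not depend on $j$, and so they drop out of the spatial differences. Since $b^Te=1$ and $b^Tc=\frac12$, the result of the step is exactly $P(n+1)$.

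Fix a large $J$, and an integer $n\ge1$ with $|n-x_J|\le1$. Then

$$P_J(n)\le1-v_J, \tag{4.2}$$

and the right-hand side tends to $-\infty$ as $J\to\infty$. For $j>J$ we redefine $q_j\equiv1/d$, which does not affect the cells $j\le J$.

2\. *Step data.* We regard the first $n$ steps as one method $(\mathbf A,\mathbf b)$ with $ns$ stages. Its stage times form the vector $\mathbf Ae$. By (d), the recursion (2.2) applies to this method, and the value in cell $j$ changes by $-\mathbf b^TX_j$. Write $\xi$ and $G$ for the quantities belonging to $q\equiv1/d$. Then

$$(I-G)^{-1}=I+\mathbf A/d,\qquad\xi=(I-G)e/d. \tag{4.3}$$

For $k\le J$, consider the initial values $0$ in the cells $j<k$ and $1$ in the cells $j\ge k$, with cell $k-1$ as the inflow cell. After renumbering, this is a problem as in Statement (i). Suppose that (1.4) holds for all these problems. We shall derive a contradiction.

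At time $n$, the value in cell $J+i$ is $1-\mathbf b^TG^iX_J$. The total variation is finite, so $\mathbf b^TG^iX_J$ has a limit as $i\to\infty$. Since $1$ is not an eigenvalue of $G$, the Cayley-Hamilton theorem shows that this limit is $0$.

The numerical solution thus runs from $0$ to $1$ with total variation at most $1$. So its values lie in $[0,1]$. Writing its value in cell $J$ as $1-\pi_k$, we have

$$0\le\pi_k\le1\qquad(k\le J).$$

3\. *Superposition.* Let $\ell(X)=\mathbf b^TG(Q_J)\cdots G(Q_1)X$. Then $\pi_{-i}=\ell(G^i\xi)$ for $i\ge0$. The power series

$$\sum_{i\ge0}\pi_{-i}z^i=\ell\big((I-zG)^{-1}\xi\big)$$

has coefficients in $[0,1]$ and is regular at $z=1$. By Pringsheim's theorem, its radius of convergence exceeds $1$.

The vectors $X$ for which $\ell(G^iX)$ decays exponentially form a $G$-invariant subspace. This subspace contains $\xi$. Being finite-dimensional, it is also invariant under $(I-G)^{-1}$. By (4.3), it contains $e$ and $\mathbf Ae$.

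For the solution of Part 1 we have

$$X_j=2(x_je-\mathbf Ae),\qquad\delta_j=P_j(0)-P_{j-1}(0)=2d_jx_j-2m_j .$$

Hence $\ell(G^iX_{-i})\to0$ as $i\to\infty$, and iteration of (2.2) gives

$$P_J(n)=P_J(0)-\sum_{k\le J}\pi_k\delta_k .$$

Since $\delta_k\le0$ for $k\le0$, and $P_0(0)\ge0$, we obtain

$$P_J(n)\ge P_0(0)+\sum_{k=1}^J(1-\pi_k)\delta_k\ge\sum_{k\ge1}\min(\delta_k,0).$$

By (a), the last sum has finitely many nonzero terms, and it does not depend on $J$. This contradicts (4.2) for large $J$. Statement (i) is proved.

4\. *An autonomous flux.* We take the example from (i), with cells numbered as in (1.2). Its differences start from $(1,0,0,\dots)$. For some $N$ and $n$, the first $N$ differences have $\ell^1$-norm greater than $1$ after $n$ steps. Let $w_j\in\mathbb R^{ns}$ $(1\le j\le N)$ be their stage vectors.

Choose $\bar q\in(\alpha\nu,\nu)$ such that $I+\bar q\mathbf A$ is invertible and the numbers $j-\bar qt$ are distinct for distinct pairs $(j,t)$. Here $1\le j\le N$, and $t$ runs through the stage times of the $n$ steps.

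Consider first the upwind scheme with the linear flux $\bar qu$. Its stage vectors satisfy

$$Y_j=(I-\bar G)e\,U_j(0)+\bar GY_{j-1},\qquad\bar G=G(\bar qI).$$

Place $ns$ cells, the last of them numbered $0$, between an inflow value $0$ and cell $1$. By choosing their initial values, we can make $Y_0$ any vector in the span of the $\bar G^i(I-\bar G)e$, $0\le i<ns$. This span is $\bar G$-invariant, so it contains $\mathbf Ae$, as in Part 3. We choose $Y_0=-\bar q\mathbf Ae$ and $U_j(0)=j$ for $1\le j\le N$. Then $Y_j=je-\bar q\mathbf Ae$.

Since $\bar q$ is an interior point of $[\alpha\nu,\nu]$, there is a smooth function $\nu\Phi$, with derivative in that interval, such that

- it agrees with $\bar qu$ at $0$ and at the finitely many stage values;
- it is affine, with slope $q_j(t)$, near each point $j-\bar qt$.

For this flux, the $Y_j$ still solve the Runge-Kutta relations. For small $\varepsilon>0$, so do the $Y_j+\varepsilon w_j$, where $w_j=0$ for $j\le0$. The $\ell^1$-distance of these two solutions is $\varepsilon$ initially, and greater than $\varepsilon$ after $n$ steps. This proves (ii). ■

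## 5 An illustration.

Ferracina & Spijker (2005, Section 5) considered the Buckley-Leverett flux

$$\Phi(v)=\frac{3v^2}{3v^2+(1-v)^2},\qquad\text{for which}\quad\Phi'(v)=\frac{6v(1-v)}{(3v^2+(1-v)^2)^2}.$$

Their data contain the state $v=0$, where the speed vanishes, and they used Koren's limiter. The corresponding class is the one with $\alpha=0$.

On this class, Corollary 1.4 shows that their second-order methods have the largest possible TVD stepsize among all $s$-stage Runge-Kutta methods of order at least two. Their third-order methods, with $R(K)=s-1+\sqrt{s^2-1}$, fall short of the bound $2s$ by at most $1+1/s$. No choice of method of order at least two can therefore give substantially larger stepsizes on the whole class.

The situation changes for data in a short interval $[v,v+\varepsilon]$, with $0<v<1$ fixed. Use the first-order upwind scheme on a periodic grid, and continue $\Phi$ linearly outside the interval. Then we may take $1-\alpha$ proportional to $\varepsilon$.

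For any fixed order and small $\varepsilon$, Theorem 1.2 now provides methods whose Courant number per stage is at least a constant times $1/\varepsilon$. They are TVD and $\ell^1$-contractive for all such data, including data with shocks. Since they preserve order and constants, they also keep $u_n$ in the interval.

Statement (ii) of Theorem 1.2 is not tied to one space dimension. Consider $u_t+\operatorname{div}(\mathbf v(x)\Phi(u))=0$, with a given velocity field and no inflow. Its upwind finite volume discretization, on any mesh, has the form (1.5) in terms of the cell masses. The velocities and cell sizes enter only through $S$ and $\tau_0$, so they may vary arbitrarily. Only the spread of $\Phi'$ determines $\alpha$.

## 6 Open questions and final remarks.

Theorem 1.2 is an existence result. We have not optimized $c_p$ or $\alpha_p$, and we have counted stages, without estimating the cost of solving the coupled equations. The methods have abscissae outside $[0,1]$, and their internal stages need not be monotone. For this reason the bounds on $q_j$ and $\Phi_j$ are required for all arguments. Flux limiters widen the range of the $q_j$, so Theorem 1.2 promises no gain for the usual limited schemes.

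Three questions remain open.

(a) Does $(1-\alpha)\sup_sT_\alpha(s,p)/s$ converge as $\alpha\to1$? By Corollary 1.4, its limit points lie in $[c_p,4]$. We do not know how they depend on $p$.

(b) Can diagonally implicit methods of order at least two achieve an unbounded gain per stage as $\alpha\to1$?

(c) In Theorem 1.3, the example violating the TVD property has time-dependent coefficients, whereas the autonomous example violates $\ell^1$-contractivity. Is there also a barrier linear in $s$ for the TVD property of autonomous upwind schemes, or of a single flux-limited scheme?
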